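\documentclass{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{lm}{Lemma}
\newtheorem{tw}{Theorem}
\newtheorem{wn}{Corollary}
\newtheorem{uw}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Cl}{\mathcal{Q}}
\newcommand{\Pa}{\mathcal{P}}

\begin{document}

\title{Sharp bounds for round-off errors in the adaptive computation\\ of Cauchy principal value integrals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Keller and Wr\'obel showed that a composite open quadrature amplifies the round-off errors in a Cauchy principal value integral by at most $\max\{C_Q,D_Q\}\log(x_{00}^{-1})$. Here $x_{00}$ is the smallest node, and no general formula for $C_Q$ was given. For rules with positive weights we find the best coefficient of the logarithm in terms of an even degree of exactness and a bound for $Q(1/x)$. The partition is arbitrary, and the rule may change between subintervals. For Gauss--Legendre and Gauss--Kronrod rules of all orders, on two or more subintervals, the new bound is strictly smaller than that of their theorem. We then consider independent centred subgaussian errors and bisection partitions that may depend on these errors. For $n$ subintervals and $J$ bisections towards the singularity, we prove a bound of order $J\sqrt{\log\log(n/J)}$ as $n/J\to\infty$, with a constant that is sharp for normal errors. In the same model, one final refinement to $2n+O(J^2)$ subintervals removes the logarithm altogether, provided the routine has not looked below its final partition.
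\end{abstract}

\section{Introduction}

Let $f$ have a bounded derivative on $[-1,1]$ and let $-1<\tau<1$. This paper is about the round-off errors made when
\begin{equation}
 I_\tau(f)=\mathrm{p.v.}\!\int_{-1}^1\frac{f(x)}{x-\tau}\,dx
\label{CPV}
\end{equation}
is computed by an adaptive quadrature. Numerical methods for (\ref{CPV}) are surveyed in \cite{DR,Mon82}. For compound rules applied after subtraction of the singularity, the truncation error has been studied in detail; see \cite{Die,DK}.

The round-off error was analysed by Keller and Wr\'obel \cite{KW}. They reduced it to the number $\Lambda$ that the composite rule returns for the function $1/x$ on $[0,1]$. Their Theorem~1 says that, for an open rule $Q$ with smallest node $x_0$ and for every partition,
\begin{equation}
 \Lambda\le\max\{C_Q,D_Q\}\log(x_{00}^{-1}),\qquad
 C_Q=\sup_{0<a<b}\frac{Q(1/x,a,b)}{\log(b/a)},\quad
 D_Q=\frac{Q(1/x,0,1)}{\log(x_0^{-1})},
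\label{KW}
\end{equation}
where $x_{00}$ is the smallest node of the composite rule. We know of no later improvement of (\ref{KW}).

Two matters were left open in \cite{KW}. The first is the constant $C_Q$. It equals $1$ for Gauss--Legendre rules because their error has a definite sign. This argument fails for the Gauss--Kronrod rules used in practice \cite{Rab}, and for the $15$-point rule the estimate $C_Q<1.06$ was obtained node by node. The second is the average case. An estimate without the logarithm was derived for equidistant nodes and extended to other quadratures heuristically \cite[(4.31)]{KW}. An adaptive partition, however, may be strongly graded, and it is chosen by looking at the perturbed values themselves.

We address both matters for rules with positive weights. Let $H_r=\sum_{i=1}^r1/i$, with $H_0=0$. For each $S\ge2H_r$, Theorem~\ref{TMain} gives the best coefficient of the logarithm over all rules of degree at least $2r-2$ with $Q(1/x,0,1)\le S$. In particular, every rule of degree at least $2r-1$ satisfies
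\[
 C_Q\le \frac{Q(1/x,0,1)}{2H_r}.
\]
We deduce that $C_Q<D_Q$ for all Gauss--Kronrod rules. For the $15$-point rule, the bound $1.29\log(x_{00}^{-1})$ of (\ref{KW}) becomes $1.021\log(x_{00}^{-1})+1.47$.

For independent centred subgaussian errors, the order of growth changes as well. On a fixed partition the logarithm is replaced by its square root. That factor cannot be dropped, so the heuristic estimate of \cite{KW} does not hold uniformly over partitions. If a bisection partition may depend on the errors, the full logarithm returns, and Theorem~\ref{TAdapt} bounds its coefficient in a way that is asymptotically sharp for normal errors. Theorem~\ref{TFree} shows that a final refinement gives a bound with no logarithm, for every routine that has not looked below its final partition.

Section~\ref{STrans} recalls the method and the model of errors, and Section~\ref{SAda} fixes the notation for adaptive quadratures. The worst case is treated in Section~\ref{SWorst} and the average case in Section~\ref{SAvg}. Section~\ref{SNum} evaluates the bounds for the $15$-point Kronrod rule. The classical tools used in the proofs are credited where they appear.

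\section{Transformation of the integral and the model of errors}\label{STrans}

Put $\delta=1-|\tau|$. The method of \cite{KW} combines subtraction of the singularity with Longman's symmetrization \cite{Long}:
\[
 I_\tau(f)=f(\tau)\log\frac{1-\tau}{1+\tau}
 +\int_{|x|\le1,\ |x-\tau|\ge\delta}g(x)\,dx+\int_0^\delta h(x)\,dx,
\]
where
\[
 g(x)=\frac{f(x)-f(\tau)}{x-\tau},\qquad h(x)=\frac{f(\tau+x)-f(\tau-x)}{x}.
\]
Let $\eps$ be the machine precision and assume $\delta\ge16\eps$. By \cite[Lemmas 1, 2 and (4.14)]{KW}, the computed values of $g$ and $h$ have errors at most $\eta/|x-\tau|$ and $\eta/x$, respectively. To first order $\eta=8\eps D_f$, where $D_f$ depends on $\max|f|$, $\max|f'|$ and the stability of the evaluation of $f$.

Map either interval of integration affinely onto $[0,1]$, sending the end nearer to the singularity to $0$. A quadrature on $[0,1]$ with weights $B_{kj}$ and nodes $x_{kj}>0$ then turns these errors into
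\begin{equation}
 \Err=\sum_{k,j}\frac{B_{kj}}{x_{kj}}\,\xi_{kj},
\label{Model}
\end{equation}
where $|\xi_{kj}|\le\eta$. All our results concern the sum (\ref{Model}). As in \cite{KW}, it includes neither the truncation error nor the errors made in adding the weighted values.

\section{Adaptive quadratures and bisection}\label{SAda}

A \emph{rule} always means
\[
 Q(\psi)=\sum_{j=0}^mB_j\psi(x_j),\qquad 0<x_0<\dots<x_m<1,\quad B_j>0,\quad\sum_jB_j=1 .
\]
Its \emph{degree} is its degree of polynomial exactness on $[0,1]$, and $Q(\psi,a,b)$ is its affine copy on $[a,b]$. If some weights are negative, the worst case of (\ref{Model}) is governed by the numbers $|B_j|$. After normalization, these form a rule in our sense, of degree at least $0$. We write
\[
 S_Q=\sum_j\frac{B_j}{x_j},\qquad V_Q=\sum_j\frac{B_j^2}{x_j^2},\qquad \beta=\Big(\sum_jB_j^2\Big)^{1/2}.
\]

An adaptive quadrature ends with a partition $0=s_0<s_1<\dots<s_n=1$ and applies a rule $Q_k$ on $[s_k,s_{k+1}]$. The largest value of $|\Err|$ subject to $|\xi_{kj}|\le\eta$ is $\eta\Lambda$, where
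\[
 \Lambda=\sum_{k=0}^{n-1}Q_k(1/x,s_k,s_{k+1}).
\]
The term with $k=0$ equals $S_{Q_0}$. We put $L=\log(s_1^{-1})$. If all $Q_k$ equal $Q$, then $x_{00}=x_0s_1$, and so
\begin{equation}
 D_Q\log(x_{00}^{-1})=S_Q+D_QL .
\label{DQ}
\end{equation}

A \emph{bisection partition} is obtained from $[0,1]$ by repeatedly halving subintervals. In this case $s_1=2^{-J}$ for an integer $J\ge0$, and $L=J\log2$. Every subinterval $I=[a,b]$ except the first lies in one of the \emph{octaves} $O_i=[2^{-i},2^{1-i}]$, $1\le i\le J$. Its length is $2^{-i-d}$, where the integer $d=d(I)\ge0$ is called its \emph{depth}. We have
\begin{equation}
 \frac{b-a}{a}\le2^{-d(I)},\qquad \sum_{I\subset O_i}2^{-d(I)}=1,
\label{Depth}
\end{equation}
the sum being over the subintervals of the partition.

\section{Estimating round-off errors in the worst case}\label{SWorst}

\subsection{Arbitrary partitions -- the extremal rule}

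Let $P_k$ be the Legendre polynomials and $q_k$ the Legendre functions of the second kind. For $z>1$,
\[
 q_0(z)=\tfrac12\log\frac{z+1}{z-1},\qquad q_k=P_kq_0-W_k,\qquad
 W_k(z)=\frac12\int_{-1}^1\frac{P_k(z)-P_k(y)}{z-y}\,dy .
\]
We need three classical formulae (see \cite[Ch.~8]{AS} and \cite[Ch.~XV]{WW}):
\begin{gather}
 W_k=\sum_{i=1}^k\frac1iP_{i-1}P_{k-i},\qquad W_kP_{k-1}-W_{k-1}P_k=\frac1k,\label{Leg}\\
 q_k(z)=\int_0^\infty\big(z+\sqrt{z^2-1}\cosh u\big)^{-k-1}du .\label{Heine}
\end{gather}
For $z\ge1$ we have $P_k(z)\ge P_{k-1}(z)\ge1$, and hence $W_k(z)\ge W_k(1)=H_k$.

Put $p_k(x)=P_k(1-2x)$. If $t\ge0$ and $z=1+2t$, then $p_k(-t)=P_k(z)$ and
\begin{equation}
 \int_0^1\frac{p_k(-t)-p_k(x)}{x+t}\,dx=2W_k(z).
\label{Shift}
\end{equation}
To an interval $[a,b]$ with $a>0$ we attach $t=a/(b-a)$ and $z=1+2t$. Then
\begin{equation}
 Q(1/x,a,b)=Q\Big(\frac1{x+t}\Big),\qquad \log\frac ba=2q_0(z).
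\label{Scale}
\end{equation}

\begin{lm}\label{LS}
A rule of degree at least $2r-1$ satisfies $S_Q\ge2H_r$. Equality holds for the $r$-point Gauss--Legendre rule.
\end{lm}
\begin{proof}
The polynomial $(1-p_r^2)/x=(1-p_r)/x+p_r(1-p_r)/x$ has degree $2r-1$. By (\ref{Shift}) and orthogonality, its integral over $[0,1]$ is $2H_r$. Therefore $S_Q=2H_r+Q(p_r^2/x)$.
\end{proof}

Fix an integer $r\ge1$ and a number $S\ge2H_r$. Let $\Cl(r,S)$ be the set of rules of degree at least $2r-2$ with $S_Q\le S$. The number of nodes is not restricted. Define $\rho\in[0,1)$ by
\begin{equation}
 \frac{\rho}{r(1-\rho)}=\frac{S-2H_r}{2},
\label{Rho}
\end{equation}
and put $\omega=p_r-\rho\,p_{r-1}$.

The next two lemmas show that a single rule is the worst member of $\Cl(r,S)$ on all intervals at once. It is a quasi-Gauss rule, and the comparison is an argument of Chebyshev--Markov type, as in the theory of moments \cite{KN}.

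\begin{lm}\label{LStar}
The polynomial $\omega$ has $r$ simple zeros in $(0,1)$. The interpolatory rule $Q^*$ with these nodes belongs to $\Cl(r,S)$, has $S_{Q^*}=S$, and satisfies
\begin{equation}
 Q^*\Big(\frac1{x+t}\Big)=2\,\frac{W_r-\rho W_{r-1}}{P_r-\rho P_{r-1}}
 =\frac{2W_r}{P_r}+\frac{2\rho}{rP_r\,(P_r-\rho P_{r-1})}\qquad(t\ge0),
\label{Star}
\end{equation}
where the polynomials are evaluated at $z=1+2t$.
\end{lm}
\begin{proof}
We have $\omega(0)=1-\rho$ and $\omega(1)=(-1)^r(1+\rho)$. Thus $\omega$ has the sign of $p_r$ at $0$, at the zeros of $p_{r-1}$, and at $1$. These $r+1$ signs alternate, because the zeros of $p_r$ and $p_{r-1}$ interlace. This locates the zeros of $\omega$.

Since $\omega$ is orthogonal to all polynomials of degree less than $r-1$, the degree of $Q^*$ is at least $2r-2$. Each weight is therefore the integral of the square of a fundamental Lagrange polynomial, and is positive.

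The polynomial interpolating $1/(x+t)$ at the zeros of $\omega$ is
\[
 \frac{\omega(-t)-\omega(x)}{(x+t)\,\omega(-t)} .
\]
Integrating it by (\ref{Shift}) gives the first equality in (\ref{Star}). The second follows from (\ref{Leg}). Setting $t=0$ and using (\ref{Rho}), we get $S_{Q^*}=S$.
\end{proof}

\begin{lm}\label{LDom}
If $Q\in\Cl(r,S)$ and $0<a<b$, then $Q(1/x,a,b)\le Q^*(1/x,a,b)$.
\end{lm}
\begin{proof}
Let $t=a/(b-a)$. Expanding the last term below in partial fractions, we find a polynomial $\varphi$ of degree $2r-2$ such that
\[
 \frac1{x+t}=\frac{\omega(0)^2}{\omega(-t)^2}\cdot\frac1x+\varphi(x)
 -\frac{t\,\omega(x)^2}{\omega(-t)^2\,x(x+t)} .
\]
The subtracted term is nonnegative on $(0,1)$. Applying $Q$ gives
\[
 Q\Big(\frac1{x+t}\Big)\le\frac{\omega(0)^2}{\omega(-t)^2}\,S+\int_0^1\varphi(x)\,dx .
\]
For $Q=Q^*$ this is an equality, since $S_{Q^*}=S$ and $\omega$ vanishes at the nodes.
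\end{proof}

\begin{tw}\label{TMain}
Let $r\ge1$ and $S\ge2H_r$. With $\rho$ given by (\ref{Rho}), define
\[
 \Gamma_r(S)=1+\sup_{z>1}\frac{\rho\,q_{r-1}(z)-q_r(z)}{q_0(z)\big(P_r(z)-\rho P_{r-1}(z)\big)} .
\]
\begin{itemize}
\item[(a)] For every partition, every rule $Q_0$, and all $Q_1,\dots,Q_{n-1}\in\Cl(r,S)$,
\begin{equation}
 \Lambda\le S_{Q_0}+\Gamma_r(S)\,L .
\label{Main}
\end{equation}
\item[(b)] We have $\Gamma_r(S)=\max\{C_Q:Q\in\Cl(r,S)\}$. The coefficient of $L$ in (\ref{Main}) cannot be lowered, even if a constant is added to the right hand side.
\item[(c)] With the convention $0^0=1$,
\begin{equation}
 1\le\Gamma_r(S)\le1+\frac{S-2H_r}{2}\,
 \min\bigg\{\frac1{H_r},\ \Big(\frac{r-1}{r}\,\rho\Big)^{r-1}\bigg\}.
\label{Closed}
\end{equation}
\end{itemize}
\end{tw}
\begin{proof}
Let $R(z)=Q^*(1/x,a,b)/\log(b/a)$, which depends only on $z$ by (\ref{Scale}). From (\ref{Star}) and $W_k=P_kq_0-q_k$,
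\begin{equation}
 R=1+\frac{\rho\,q_{r-1}-q_r}{q_0\,(P_r-\rho P_{r-1})}
 =\frac{W_r}{q_0P_r}+\frac{\rho}{r\,q_0P_r\,(P_r-\rho P_{r-1})} .
\label{Rz}
\end{equation}
Hence $\Gamma_r(S)=\sup R=C_{Q^*}$. By Lemma~\ref{LDom}, every $Q\in\Cl(r,S)$ satisfies $Q(1/x,a,b)\le\Gamma_r(S)\log(b/a)$. This is the first claim of (b), and summation over $k\ge1$ gives (a).

Now fix $z>1$, use $Q^*$ on every subinterval, and take $s_k=\big(\frac{z-1}{z+1}\big)^{n-k}$ for $1\le k\le n$. Then $\Lambda=S+R(z)L$, and $L\to\infty$ as $n\to\infty$. This proves the second claim of (b).

The lower bound in (c) holds because $R(z)\to1$ as $z\to\infty$. For the upper bounds, note that
\[
 P_r-\rho P_{r-1}\ge1-\rho,\qquad q_0P_r=W_r+q_r>W_r\ge H_r .
\]
The second expression in (\ref{Rz}) therefore gives $R\le1+\rho/(r(1-\rho)H_r)$. Next, write $y=(z+\sqrt{z^2-1}\cosh u)^{-1}$ in (\ref{Heine}). Then
\[
 \rho\,q_{r-1}-q_r=\int_0^\infty y^{r-1}(\rho-y)\,y\,du
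 \le q_0\sup_{y>0}y^{r-1}(\rho-y)=q_0\,\frac\rho r\Big(\frac{r-1}{r}\,\rho\Big)^{r-1}.
\]
Insert this into the first expression in (\ref{Rz}). By (\ref{Rho}), the two estimates of $R$ give (\ref{Closed}).
\end{proof}

\begin{wn}\label{CMain}
Let $Q$ have degree at least $2r-1$. Then
\[
 C_Q\le\Gamma_r(S_Q)\le\frac{S_Q}{2H_r}.
\]
If also $x_0>e^{-2H_r}$, then $\Gamma_r(S_Q)<D_Q$, and the composite rule built from $Q$ satisfies
\[
 \Lambda\le D_Q\log(x_{00}^{-1})-\big(D_Q-\Gamma_r(S_Q)\big)L .
\]
This is strictly smaller than the bound (\ref{KW}) whenever $n\ge2$.
\end{wn}
\begin{proof}
Lemma~\ref{LS} allows us to take $S=S_Q$. The first entry of the minimum in (\ref{Closed}) gives $\Gamma_r(S_Q)\le S_Q/(2H_r)$. This is less than $D_Q$ when $\log(x_0^{-1})<2H_r$. Now combine (\ref{Main}) with (\ref{DQ}).
\end{proof}

The $r$-point Gauss--Legendre rule meets the condition on $x_0$, because $x_0^{-1}\le\sum_jx_j^{-1}=-p_r'(0)=r(r+1)<e^{2H_r}$.

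\begin{uw}
The separate treatment of the first subinterval is taken from \cite{KW}, where $\Lambda\le S_Q+C_QL$ is a step in the proof of (\ref{KW}). For a single rule whose $C_Q$ is already known, such as a Gauss--Legendre rule, (\ref{Main}) does not improve on that step. The new content of Theorem~\ref{TMain} is the explicit and optimal coefficient for the whole class.
\end{uw}

\subsection{Gauss--Kronrod rules of all orders}

Let $Q$ be the $(2\nu+1)$-point Kronrod extension of the $\nu$-point Gauss--Legendre rule, $\nu\ge1$. Put $N=\nu+1$, $K=\lfloor N/2\rfloor$ and $r=\lfloor3N/2\rfloor$. Define
\[
 u_k=\frac{k+\frac12}{k+1},\qquad v_k=\frac{N+k}{N+k+\frac12},\qquad
 b_k=\prod_{l<k}u_l,\qquad F_k=\prod_{l<k}u_lv_l,
\]
where the products start at $l=0$. Define $a_k$ and $c_k$ by
\[
 \Big(\sum_{k\ge0}F_kw^k\Big)^{-1}=1-\sum_{k\ge1}a_kw^k,\qquad
 \Big(\sum_{k\ge0}b_kw^k\Big)^{-1}=\sqrt{1-w}=1-\sum_{k\ge1}c_kw^k .
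\]
Then $b_k=4^{-k}\binom{2k}k$ and $c_k=b_{k-1}-b_k=b_{k-1}/(2k)$. Induction on $K$ gives
\begin{equation}
 \sum_{k=1}^Kc_k=1-b_K,\qquad\sum_{k=1}^Kkc_k=Kb_K .
\label{Csum}
\end{equation}

We use the following results of Szeg\H o \cite{Sz} and Monegato \cite{Mon78}; see also \cite{Not}. The rule $Q$ is interpolatory, has positive weights, and has degree at least $2r-1$. In the variable $y=1-2x$ its nodes are the zeros of $P_\nu E_N$, where
\[
 E_N=T_N-\sideset{}{'}\sum_{k=1}^K a_kT_{N-2k}.
\]
Here $T_k$ are the Chebyshev polynomials, and the prime halves the term with $2k=N$, if there is one. The zeros of $E_N$ are simple, lie in $(-1,1)$, and interlace with those of $P_\nu$.

The next lemma uses Kaluza's recurrence for the reciprocal of a power series \cite{Kal}.

\begin{lm}\label{LCoef}
We have $0<a_k\le c_k$ for $1\le k\le N-1$.
\end{lm}
\begin{proof}
First, $0<a_1=F_1<\frac12=c_1$. The relation $F_k=\sum_{i<k}a_{k-i}F_i$, used for $k$ and for $k+1$, and its analogue for $b_k$ give
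\[
 a_{k+1}=\sum_{i=0}^{k-1}a_{k-i}F_i\,(u_kv_k-u_iv_i),\qquad
 c_{k+1}=\sum_{i=0}^{k-1}c_{k-i}b_i\,(u_k-u_i)\qquad(k\ge1).
\]
For $0\le i<k\le N-2$, direct calculation shows that
\[
 0<\frac{u_kv_k-u_iv_i}{u_k-u_i}
 =1-\frac1{2(N+k+\frac12)}+\frac{(i+\frac12)(k+1)}{(N+i+\frac12)(N+k+\frac12)} .
\]
Split the factor $i+\frac12$ in the numerator. As $k+1\le N$, the part coming from $\frac12$ is at most the subtracted term. As $2(k+1)\le N+k$, the part coming from $i$ is at most $i/(2(N+i))$. The quotient is thus at most
\[
 1+\frac{i}{2(N+i)}\le\prod_{l<i}\Big(1+\frac1{2(N+l)}\Big)=\frac{b_i}{F_i}.
\]
The lemma follows by induction, comparing the two recurrences term by term.
\end{proof}

\begin{tw}\label{TKron}
For every $\nu\ge1$, the Gauss--Kronrod rule satisfies $S_Q<2H_\nu+\pi$ and $x_0>e^{-2H_r}$. Hence all conclusions of Corollary~\ref{CMain} hold for it, and
\[
 C_Q\le\Gamma_r(S_Q)<\min\Big\{D_Q,\ 1+\frac{\pi}{2H_r}\Big\}.
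\]
\end{tw}
\begin{proof}
Since $K\le N-1$, Lemma~\ref{LCoef} and (\ref{Csum}) give $E_N(1)\ge b_K$. As $T_k'(1)=k^2$, they also give
\[
 E_N'(1)=N^2E_N(1)+\sideset{}{'}\sum_{k=1}^K4k(N-k)a_k
 \le N^2E_N(1)+4NKb_K\le3N^2E_N(1).
\]
The quotient $E_N'(1)/E_N(1)$ is the sum of $1/(1-y)$ over the zeros of $E_N$. By interlacing, $1-2x_0$ is one of these zeros. Therefore $x_0^{-1}\le6N^2$. On the other hand, $H_r>\gamma+\log(r+\frac12)$, where $\gamma$ is Euler's constant. Since $e^{2\gamma}>3$ and $r+\frac12\ge3N/2$, we obtain $e^{2H_r}>6N^2$.

The number $S_Q$ is the integral over $[-1,1]$ of the polynomial that interpolates $1/(1-y)$ at the zeros of $P_\nu E_N$. This polynomial is
\[
 \frac{1-P_\nu(y)}{1-y}+\frac{P_\nu(y)}{E_N(1)}\cdot\frac{E_N(1)-E_N(y)}{1-y}.
\]
The last quotient has degree $\nu$ and leading coefficient $2^\nu$, while $P_\nu$ has leading coefficient $2^\nu b_\nu$. By orthogonality,
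\begin{equation}
 S_Q=2H_\nu+\frac{2}{(2\nu+1)\,b_\nu E_N(1)} .
\label{SKron}
\end{equation}
Wallis' inequality $b_k>(\pi(k+\frac12))^{-1/2}$ and $E_N(1)\ge b_K$ show that the last term is less than $\pi\sqrt{(\nu+2)/(2\nu+1)}\le\pi$. Since $H_\nu<H_r$, Corollary~\ref{CMain} completes the proof.
\end{proof}

\subsection{Bisection partitions -- a two-sided estimate}

For bisection partitions, the classical Chebyshev approximation of $1/x$ determines $\Lambda$ almost exactly.

\begin{tw}\label{TBis}
Suppose that $s_{k+1}\le2s_k$ for $1\le k<n$, which holds for every bisection partition. If $M\ge1$ and $Q_1,\dots,Q_{n-1}$ have degree at least $M-1$, then
\[
 \big|\Lambda-S_{Q_0}-L\big|\le\frac{2L}{T_M(3)-1}.
\]
\end{tw}
\begin{proof}
Let $[a,b]=[s_k,s_{k+1}]$ with $k\ge1$, so that $z=(b+a)/(b-a)\ge3$. Put $\theta=1/T_M(3)$. The function
\[
 \varphi(x)=\frac1x\bigg(1-\frac{1}{T_M(z)}\,T_M\Big(\frac{a+b-2x}{b-a}\Big)\bigg)
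\]
is a polynomial of degree $M-1$, and $(1-\theta)/x\le\varphi(x)\le(1+\theta)/x$ on $[a,b]$. The rule $Q_k$ has positive weights and integrates $\varphi$ exactly. Hence
\[
 \frac{1-\theta}{1+\theta}\le\frac{Q_k(1/x,a,b)}{\log(b/a)}\le\frac{1+\theta}{1-\theta}.
\]
Summation over $k$ gives the result.
\end{proof}

\section{The average case}\label{SAvg}

From now on, one rule $Q$ is used on all subintervals. An interval $I=[a,b]$ contributes to (\ref{Model}) the amount
\[
 X_I=\sum_{j=0}^m\frac{(b-a)B_j}{a+(b-a)x_j}\,\xi_{I,j}.
\]
For a partition $\Pi$ we write $\Err(\Pi)=\sum_{I\in\Pi}X_I$. Throughout this section, the condition $|\xi_{I,j}|\le\eta$ is replaced by the following one.

\medskip\noindent
\textbf{Assumption (R).} The variables $\xi_{I,j}$ belonging to distinct pairs $(I,j)$ are independent. For some $\sigma>0$, each of them is \emph{$\sigma$-subgaussian}, that is, $\Ex e^{\theta\xi}\le e^{\theta^2\sigma^2/2}$ for all real $\theta$.
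\medskip

Independent centred errors bounded by $\eta$ satisfy (R) with $\sigma=\eta$. In \cite[\S4.2.1]{KW} each error is a sum of $16$ independent uniform variables. If such a sum has range $[-\eta,\eta]$, one can take $\sigma=\eta/\sqrt{48}$. For the use of independence models in rounding error analysis, see \cite{HM}.

We recall some standard facts \cite[Ch.~2]{BLM}. A $\sigma$-subgaussian variable has mean zero and variance at most $\sigma^2$. Its absolute value exceeds $\sigma\sqrt{2u}$ with probability at most $2e^{-u}$. For independent summands, the squares of the parameters add. In particular, $X_{[0,s_1]}$ is $\sigma\sqrt{V_Q}$-subgaussian, and for $a>0$
\begin{equation}
 X_{[a,b]}\ \text{ is }\ \sigma\beta\,\frac{b-a}{a}\text{-subgaussian}.
\label{Sub}
\end{equation}

\subsection{Partitions fixed in advance}

For a partition $\Pi$ put $V(\Pi)=\sum_{k,j}(B_{kj}/x_{kj})^2$.

\begin{lm}\label{LFix}
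Assume (R). For every fixed partition $\Pi$ and every $u>0$,
\[
 \Pr\Big(|\Err(\Pi)|>\sigma\sqrt{2uV(\Pi)}\Big)\le2e^{-u},\qquad
 V(\Pi)\le\Lambda\,\max_j\frac{B_j}{x_j}.
\]
If $\Pi$ is a bisection partition and all its subintervals except the first have depth at least $d\ge0$, then
\begin{equation}
 V(\Pi)\le V_Q+2^{-d}\beta^2J .
\label{Var}
\end{equation}
\end{lm}
\begin{proof}
The sum $\Err(\Pi)$ is $\sigma\sqrt{V(\Pi)}$-subgaussian, and $B_{kj}/x_{kj}\le B_j/x_j$. This proves the first two claims. By (\ref{Depth}), each octave contributes to $V(\Pi)$ at most $\beta^2\sum4^{-d(I)}\le2^{-d}\beta^2$.
\end{proof}

Together with Theorem~\ref{TMain}, the lemma gives an error of order $\sigma\sqrt{1+L}$ on every fixed partition.

\begin{uw}
This order is attained. Let $\Pi$ consist of $[0,2^{-J}]$ and the $J$ octaves, and let the errors be identically distributed with positive variance. The variables $X_{O_i}=\sum_jB_j\xi_{O_i,j}/(1+x_j)$ are then independent and identically distributed. Thus $\Err(\Pi)/\sqrt J$ tends in law to a nondegenerate normal variable. Consequently $\Pr(|\Err(\Pi)|\le c)\to0$ for every constant $c$, and the estimate \cite[(4.31)]{KW} cannot hold with high probability for all partitions.
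\end{uw}

\subsection{Partitions that depend on the errors}

Lemma~\ref{LFix} does not apply when the partition is chosen from the perturbed values. To cover every bisection strategy, we estimate the maximum of the error over all partitions.

For $n>J\ge1$, let $\Pa(J,n)$ be the set of bisection partitions with $s_1=2^{-J}$ and at most $n$ subintervals. Put
\[
 G=1+\log\log_2(4n/J).
\]
The set $\Pa(J,n)$ is exponentially large. However, the subinterval containing a given point is determined by its depth, and the average depth is at most logarithmic in $n/J$. The next lemma exploits this. The underlying principle, that the bias caused by a selection is controlled by its entropy, is known from adaptive data analysis \cite{RZ}.

\begin{lm}\label{LMax}
Assume (R). Let $d_0\ge0$ be an integer, and put $\kappa=2^{-d_0}/\log(1+2^{-d_0})$ and $s=\sigma\beta\kappa\log2$. Define
\[
 \mathcal M=\max_{\Pi\in\Pa(J,n)}\ \sum_{I\in\Pi,\ d(I)\ge d_0}X_I ,
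\]
where the first subinterval is left out of the sum. Then, for every $\theta>0$,
\[
 \Ex e^{\theta\mathcal M}\le\exp\big(JG+\tfrac12\theta^2s^2J\big).
\]
\end{lm}
\begin{proof}
For a dyadic interval $I=[a,b]$ inside an octave, put $\lambda_I=\log(b/a)$. Let $Z_I=X_I/\lambda_I$ if $d(I)\ge d_0$, and $Z_I=0$ otherwise. The function $y/\log(1+y)$ increases for $y>0$. Hence, by (\ref{Depth}) and (\ref{Sub}), every $Z_I$ is $\sigma\beta\kappa$-subgaussian.

Let $\mu=\log_2(2n/J)$ and $w_d=\mu^d/(1+\mu)^{d+1}$ for $d\ge0$. Then
\[
 \sum_dw_d=1,\qquad\log(w_d^{-1})\le\log(1+\mu)+d/\mu .
\]
For $x\in(2^{-J},1)$ that is not a dyadic rational, let $I_d(x)$ be the dyadic interval of depth $d$ containing $x$. Define
\[
 \Phi(x)=\sum_{d\ge0}w_d\exp\big(\theta Z_{I_d(x)}\log2\big),\qquad
 Y_i=\int_{O_i}\Phi(x)\,\frac{dx}{x\log2}.
\]
The measure $dx/(x\log2)$ has mass one on each octave, so $\Ex Y_i\le e^{\theta^2s^2/2}$. The variables $Y_1,\dots,Y_J$ involve disjoint sets of errors and are therefore independent.

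Take any $\Pi\in\Pa(J,n)$. The sums over $I$ below run through its subintervals other than the first. For almost all $x\in I$,
\[
 \theta Z_I\log2\le\log\Phi(x)+\log(1+\mu)+d(I)/\mu .
\]
Integrate over $I$ against $dx/(x\log2)$, sum over $I$, and apply Jensen's inequality on each octave. Since $\sum_I\lambda_I=L=J\log2$, this gives
\[
 \theta\sum_I\lambda_IZ_I\le\sum_{i=1}^J\log Y_i+J\Big(\log(1+\mu)+\frac{\bar d}{\mu}\Big),
 \qquad\bar d=\frac1L\sum_I\lambda_I\,d(I).
\]
By (\ref{Depth}), $\lambda_I2^{d(I)}\le1$. A second use of Jensen's inequality yields
\[
 \bar d\le\log_2\Big(\frac1L\sum_I\lambda_I2^{d(I)}\Big)\le\log_2\frac nL\le\mu .
\]
As $1+\log(1+\mu)=G$, we have shown that $e^{\theta\mathcal M}\le e^{JG}Y_1\cdots Y_J$. It remains to take expectations.
\end{proof}

\begin{tw}\label{TAdapt}
Assume (R). Let $n>J\ge1$ and $\Err^*_{J,n}=\max_{\Pi\in\Pa(J,n)}|\Err(\Pi)|$.
\begin{itemize}
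\item[(a)] For every $u>0$, with probability at least $1-4e^{-u}$,
\begin{equation}
 \Err^*_{J,n}\le\sigma\sqrt{2uV_Q}+\sigma\beta\sqrt{2J(JG+u)} .
\label{Adapt}
\end{equation}
\item[(b)] For a fixed rule $Q$, as $n/J\to\infty$ and uniformly in $J$,
\begin{equation}
 \Ex\,\Err^*_{J,n}\le(1+o(1))\,\sigma\beta L\sqrt{2\log\log(n/J)} .
\label{LIL}
\end{equation}
If the errors are normal with variance $\sigma^2$, then (\ref{LIL}) is an asymptotic equality.
\item[(c)] If the errors are identically distributed with positive variance, then $\Ex\,\Err^*_{J,2J+1}\ge cJ$, where $c>0$ depends only on $Q$ and on their distribution.
\end{itemize}
\end{tw}
\begin{proof}
(a) Take $d_0=0$ in Lemma~\ref{LMax}, so that $s=\sigma\beta$. Markov's inequality with $\theta=t/(s^2J)$ gives
\[
 \Pr(\mathcal M>t)\le\exp\big(JG-t^2/(2s^2J)\big).
\]
This equals $e^{-u}$ for $t=s\sqrt{2J(JG+u)}$. The same holds for the maximum $\mathcal M'$ formed with the errors $-\xi_{I,j}$. Finally, $|X_{[0,s_1]}|>\sigma\sqrt{2uV_Q}$ has probability at most $2e^{-u}$.

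(b) Fix $d_0$. At depth $d$ the octaves contain $2^dJ$ dyadic intervals, and each has $\Ex|X_I|\le2^{-d}\sigma\beta$. Hence
\[
 \Ex\,\Err^*_{J,n}\le\sigma\sqrt{V_Q}+d_0\sigma\beta J+\Ex\max\{\mathcal M,\mathcal M'\}.
\]
By Jensen's inequality and Lemma~\ref{LMax}, the last term is at most
\[
 \inf_{\theta>0}\Big(\frac{\log2+JG}{\theta}+\frac{\theta s^2J}{2}\Big)
 \le\kappa\,\sigma\beta L\sqrt{2(G+\log2)} .
\]
Now $G/\log\log(n/J)\to1$ as $n/J\to\infty$, and $\kappa\to1$ as $d_0\to\infty$. Taking the limits in this order proves (\ref{LIL}).

Suppose next that the errors are normal. Put $\ell=\lfloor\log_2((n-1)/J)\rfloor$, fix $0<\alpha<1$, and let $t=\alpha\sigma\beta\sqrt{2\log\ell}$. Write $Z_I=X_I/\lambda_I$ at all depths. Start from the partition consisting of $[0,2^{-J}]$ and all intervals of depth $\lceil\ell/2\rceil$ in the $J$ octaves. Keep the first subinterval. Accept any other interval $I$ if $Z_I\ge t$ or $d(I)=\ell$; otherwise halve it and treat its halves in the same way. The resulting partition $\Pi$ has at most $1+2^\ell J\le n$ subintervals.

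For an interval $I=[a,b]$ of depth at least $\ell/2$, the normal variable $Z_I$ has standard deviation at least $\sigma\beta a/b\ge\sigma\beta/(1+2^{-\ell/2})$. Therefore $\Pr(Z_I\ge t)\ge p$, where $p=\ell^{-\alpha^2+o(1)}$ depends only on $\ell$ and $\alpha$.

Fix a point $x\in(2^{-J},1)$ that is not a dyadic rational, and let $I(x)\in\Pi$ contain it. The variables $Z_{I_d(x)}$ are independent. So $I(x)$ has depth $\ell$ with probability at most $(1-p)^{\lfloor\ell/2\rfloor}=o(1)$. That event is independent of the centred variable $Z_{I_\ell(x)}$, and on its complement $Z_{I(x)}\ge t$. Thus $\Ex Z_{I(x)}\ge(1-o(1))t$, uniformly in $x$, and
\[
 \Ex\,\Err(\Pi)=\int_{2^{-J}}^1\Ex Z_{I(x)}\,\frac{dx}{x}\ge(1-o(1))\,tL .
\]
Since $\log\ell/\log\log(n/J)\to1$ and $\alpha<1$ is arbitrary, (\ref{LIL}) is attained.

(c) Keep $O_i$ if $X_{O_i}>0$, and halve it once otherwise. The errors on the halves are centred and independent of this decision. The resulting partition lies in $\Pa(J,2J+1)$, and its expected error is $J\,\Ex\max\{X_{O_1},0\}$.
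\end{proof}

\begin{uw}
The numbers $J$ and $n$ need not be known in advance. Given $0<p<1$, take $u=\log(8n^3/p)$ in (\ref{Adapt}). The probabilities of failure, summed over all $n>J\ge1$, add up to less than $p$. So with probability at least $1-p$ the bound holds for all these pairs at once.
\end{uw}

The logarithm $L$ in (\ref{LIL}) carries the factor $\beta$, which the worst-case bound lacks. We have $\beta^2\le\max_jB_j$, and this is $O(1/m)$ for Gauss--Legendre rules.

\subsection{Removing the logarithm}

Consider a routine that almost surely stops with a bisection partition $\Pi$. Call it \emph{non-anticipating} if, for each bisection partition $\Pi_0$, the event $\{\Pi=\Pi_0\}$ is determined by the errors on those dyadic intervals that contain a member of $\Pi_0$. This holds if the routine makes its decisions from values at the nodes of $Q$ and never undoes a bisection. Its error estimator may be nonlinear.

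Let $\Pi$ have $n$ subintervals, and let $s_1=2^{-J}$ with $J\ge0$. We form a refinement $\widehat\Pi$ in two steps.
\begin{enumerate}
\item Halve every subinterval of $\Pi$.
\item Let $d_*$ be the least nonnegative integer with $2^{d_*}\ge\beta^2(J+1)$. Leave the new first subinterval alone. Divide each other subinterval of depth less than $d_*$ into intervals of depth $d_*$.
\end{enumerate}
The final result is the value of the composite rule on $\widehat\Pi$.

\begin{tw}\label{TFree}
Assume (R), and let $\Pi$ be produced by a non-anticipating routine. Then $\widehat\Pi$ has at most $2n+2\beta^2(J+1)^2$ subintervals, and for every $u>0$
\begin{equation}
 \Pr\Big(|\Err(\widehat\Pi)|>\sigma\sqrt{2u\,(V_Q+1)}\Big)\le2e^{-u}.
\label{Free}
\end{equation}
The order $J^2$ is necessary for keeping $V$ bounded: a bisection partition $\Pi'$ that refines $\Pi$ has at least $J^2/\big(4(m+1)V(\Pi')\big)$ subintervals.
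\end{tw}
\begin{proof}
The first step gives $2n$ subintervals and $J+1$ octaves. If $d_*=0$, the second step does nothing. Otherwise it creates at most $2^{d_*}(J+1)<2\beta^2(J+1)^2$ subintervals. In both cases (\ref{Var}) gives $V(\widehat\Pi)\le V_Q+1$.

Fix a bisection partition $\Pi_0$. Each member of $\widehat\Pi_0$ is a proper subinterval of a member of $\Pi_0$, so it contains no member of $\Pi_0$. Hence $\Err(\widehat\Pi_0)$ is independent of the event $\{\Pi=\Pi_0\}$. Apply Lemma~\ref{LFix} to $\widehat\Pi_0$, multiply by $\Pr(\Pi=\Pi_0)$, and sum over the countably many $\Pi_0$. This proves (\ref{Free}).

Finally, let $\Pi'$ have $n'$ subintervals. A subinterval $I=[a,b]$ in an octave has $Q(1/x,a,b)\ge(b-a)/b\ge2^{-d(I)-1}$. By (\ref{Depth}), the number $\Lambda$ for $\Pi'$ is at least $J/2$. The Cauchy--Schwarz inequality gives $J^2/4\le\Lambda^2\le n'(m+1)V(\Pi')$.
\end{proof}

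\section{A numerical example}\label{SNum}

We evaluate the bounds for the $15$-point Kronrod rule, which has $\nu=7$ and degree $23$. The figures come from the formulae above; they are not results of experiments.

Here $E_8(1)=0.34479\ldots$, so (\ref{SKron}) gives $S_Q\simeq7.0318$. The tabulated nodes and weights give
\[
 \log(x_0^{-1})\simeq5.4556,\qquad D_Q\simeq1.289,\qquad V_Q\simeq10.09,\qquad\beta^2\simeq0.0819 .
\]
Take $r=12$ and $S=7.032$. Then $\rho\simeq0.83203$, and (\ref{Closed}) yields $C_Q\le\Gamma_{12}(S)<1.021$. For every partition,
\[
 \Lambda\le7.032+1.021L\le1.021\log(x_{00}^{-1})+1.47 .
\]
For bisection partitions, Theorem~\ref{TBis} with $M=24$ gives $|\Lambda-S_Q-L|\le2\cdot10^{-18}L$. Thus $\Lambda\simeq\log(x_{00}^{-1})+1.576$. Table~\ref{Tab} compares the estimates.

\begin{table}[ht]
\centering
\caption{\small Bounds for $|\Err|/\eta$ for the $15$-point Kronrod rule on bisection partitions, rounded to one decimal. The last three rows assume (R) with $\sigma=\eta/\sqrt{48}$ and hold with probability at least $1-10^{-5}$.}\label{Tab}
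\medskip
\begin{tabular}{lccc}\hline
 & $J=10$ & $J=25$ & $J=50$\\\hline
Keller and Wr\'obel, (\ref{KW}) & 16.0 & 29.4 & 51.7\\
Worst case, Theorem~\ref{TBis} & 14.0 & 24.4 & 41.7\\
All partitions in $\Pa(J,1000)$ at once, Theorem~\ref{TAdapt} & 3.6 & 5.1 & 7.5\\
A fixed partition, Lemma~\ref{LFix} & 2.4 & 2.5 & 2.7\\
After the final refinement, Theorem~\ref{TFree} & 2.4 & 2.4 & 2.4\\\hline
\end{tabular}
\end{table}

\section{Conclusions}

For rules with positive weights, the coefficient of the logarithm in the theorem of Keller and Wr\'obel is controlled by the degree and by the single number $Q(1/x)$. Its best value over the class $\Cl(r,S)$ is $\Gamma_r(S)$. In the worst case of the model (\ref{Model}), the logarithm itself cannot be avoided. Under Assumption (R), it drops to its square root on a fixed partition, returns when the partition may depend on the errors, and disappears after the refinement of Theorem~\ref{TFree}.

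Assumption (R) is a model, and we do not claim that deterministic rounding obeys it. In particular, it is not appropriate when nodes of different intervals coincide in floating point arithmetic. The truncation error, on the refined partition as on the original one, must still be estimated by the adaptive routine.

\end{document}
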